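\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tZ}{\tilde Z}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf No Fixed-Length Extension of the Rini--Tuninetti--Devroye Bound
Is Tight for All Degraded or All Gaussian\\ Cognitive Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-user cognitive interference channel has a single-letter capacity
region if the cognitive receiver must decode both messages. Without that
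requirement, the largest known inner bound is that of Rini, Tuninetti and
Devroye. It is shown that this bound, applied to blocks of any fixed length
$k$ with arbitrary input distributions, misses the capacity region in two
basic classes. First, a physically degraded channel with one binary and one
ternary input is given on which the bound fails for every $k$ at once. The
slope of its capacity region at the corner where the cognitive rate vanishes
is determined, and no $k$ attains it. Second, for the real scalar Gaussian
channel with any cross gains $a$ (to the primary receiver) and $b$ such that
$|a|>1$ and $ab>1$, the bound fails for each $k$ at suitable powers, which
may depend on $k$. The higher Gaussian rates are obtained by letting part of
the primary message select a rotation of both codewords.
\end{abstract}

\section{Introduction}

In the cognitive interference channel \cite{DMT}, transmitter 1 (primary)
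knows its own message and transmitter 2 (cognitive) knows both messages.
Liang, Somekh-Baruch, Poor, Shamai and Verd\'u \cite{LSPSV} found the
capacity region, with and without secrecy, when receiver 2 must decode the
primary message along with its own. They worked out two degraded classes and
the Gaussian channel, where Gaussian inputs are optimal for all gains.

A cognitive receiver usually has no use for the primary message. If it is not
asked to decode that message, the Gaussian capacity region is known under
weak interference \cite{WVA,JV}, under very strong interference \cite{MYK},
and in some further ranges \cite{RTD2,VV}. It is known to within a constant
gap in general \cite{RTD2}. The codes in these results are special cases of
one inner bound, due to Rini, Tuninetti and Devroye (RTD) \cite{RTD1}. One
may therefore hope that, for the degraded and Gaussian channels of
\cite{LSPSV}, only a converse is missing.

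In this paper, we show that no such converse exists, even if the RTD bound is
applied to super-letters of a fixed length $k$. For a class of physically
degraded discrete channels, we prove that the loss in sum rate caused by a
small cognitive rate $R_2$ is $o(R_2)$, whereas every $k$-letter region loses
a constant multiple of $R_2$ (Theorem~\ref{th:dm}). For the scalar Gaussian
channel with $|a|>1$ and $ab>1$, we prove that for every $k$ there are powers
at which the $k$-letter region, taken over \emph{all} input distributions, is
smaller than the capacity region (Theorem~\ref{th:gauss}). The Gaussian proof
does not identify the best $k$-letter distribution. It shows that this
distribution cannot produce a white Gaussian output at receiver 2, and that a
distribution with any other output can be improved.

We note that the Han--Kobayashi and Marton regions are known to be suboptimal
for certain discrete channels \cite{NXY,HLL}. A broadcast channel is a
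cognitive channel with a constant primary input, but this gives no degraded
example, since superposition coding is optimal for degraded broadcast
channels. For Gaussian interference channels, non-Gaussian inputs were shown
to help in \cite{AZ,Liu}, and to beat Gaussian Han--Kobayashi coding with
power control in \cite{Wyd}. Those results compare non-Gaussian inputs with
Gaussian ones, whereas Theorem~\ref{th:gauss} excludes every input
distribution. We also note the limits of our results. They concern the RTD
bound and the regions it contains, not every conceivable formula. The
Gaussian powers may depend on $k$, and we do not determine either capacity
region in full.

Section~\ref{sec:model} gives the model and the RTD bound.
Section~\ref{sec:main} states the two theorems and proves the first.
Section~\ref{sec:gauss} proves the second. Section~\ref{sec:impl} relates
both to the channel with confidential messages.

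\section{Channel Model}\label{sec:model}

\begin{definition}
A cognitive interference channel is a memoryless channel $p(y,z|x_1,x_2)$
with independent uniform messages $W_1,W_2$. The codeword $X_1^n$ is a
function of $W_1$, and $X_2^n$ is a function of $(W_1,W_2)$. Receiver 1
decodes $W_1$ from $Y^n$, and receiver 2 decodes $W_2$ from $Z^n$. The
capacity region $\cC$ is the closure of the set of pairs $(R_1,R_2)$
achievable with vanishing average error probability.
\end{definition}

Logarithms are natural. As in \cite{LSPSV}, the Gaussian channel is
\begin{equation}\label{eq:G}
Y=X_1+aX_2+N_1,\qquad Z=bX_1+X_2+N_2,
\end{equation}
with real $a,b$, standard normal noises and average powers $P_1,P_2$. All
channels considered below have the marginals of a channel satisfying
\begin{equation}\label{eq:deg}
p(y,z|x_1,x_2)=p(y|x_1,x_2)\,p(z|y,x_1).
\end{equation}
For \eqref{eq:G} this holds when $|a|\ge1$.

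We recall the RTD bound \cite[Theorem V.1]{RTD1}, \cite[Corollary
IV.1]{RTD2} in the present indexing. Take any distribution of
$(U,V_c,V_p,T,X_1,X_2)$ and put $J=I(V_c;X_1|U)$. The pair
$R_1=R_{10}+R_{1a}+R_{1b}$, $R_2=R_{2c}+R_{2p}$ is achievable if these five
rates and $r_c,r_p,r_b$ are nonnegative and if, with $L_c=R_{2c}+r_c$,
$L_p=R_{2p}+r_p$ and $L_b=R_{1b}+r_b$,
\begin{subequations}\label{eq:rtd}
\begin{align}
r_c&\ge J,\label{ra}\\
r_c+r_p&\ge I(V_c,V_p;X_1|U),\label{rb}\\
r_c+r_p+r_b&\ge J+I(V_p;X_1,T|U,V_c),\label{rc}\\
R_{10}+R_{1a}+L_c+L_b&\le J+I(U,V_c,X_1,T;Y),\label{rd}\\
R_{1a}+L_c+L_b&\le J+I(V_c,X_1,T;Y|U),\label{re}\\
R_{1a}+L_b&\le J+I(X_1,T;Y|U,V_c),\label{rf}\\
L_c+L_b&\le J+I(V_c,T;Y|U,X_1),\label{rg}\\
L_b&\le I(T;Y|U,V_c,X_1),\label{rh}\\
R_{10}+L_c+L_p&\le I(U,V_c,V_p;Z),\label{ri}\\
L_c+L_p&\le I(V_c,V_p;Z|U),\label{rj}\\
L_p&\le I(V_p;Z|U,V_c).\label{rk}
\end{align}
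\end{subequations}

\begin{definition}
The $k$-letter region $\cR_k$ is the closure of the set of pairs given by
\eqref{eq:rtd} for $k$ uses of the channel, divided by $k$. For the Gaussian
channel the distribution is arbitrary subject to $\E|X_i|^2\le kP_i$.
\end{definition}

Time sharing and power control are absorbed in $U$. We have
$\cR_k\subseteq\cC$, in the Gaussian case by the usual quantization.

From now on $X_1,X_2,Y,Z$ denote blocks of length $k$. A \emph{scheme} is a
distribution of $(U,V,X_1,X_2)$ in which $U$ is a function of $V$. Define
\begin{equation}\label{eq:F}
F_2=I(V;Z|U)-I(V;X_1|U),\qquad F_s=I(V;Z)+I(X_1,X_2;Y|V).
\end{equation}

\section{Main Results}\label{sec:main}

The two quantities in \eqref{eq:F} control the RTD bound from both sides.

\begin{lemma}\label{lem:F}
(i) Every pair given by \eqref{eq:rtd} for $k$ uses satisfies $kR_2\le F_2$
and $k(R_1+R_2)\le F_s$ for a scheme with the same input distribution.

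(ii) Assume \eqref{eq:deg}. If a scheme has $F_2\ge0$ and
$F_s\le I(X_1,X_2;Y|U)$, then $(F_s-F_2,F_2)/k\in\cR_k$.
\end{lemma}

\begin{proof}
(i) Put $V=(U,V_c,V_p)$. Subtracting \eqref{rb} from \eqref{rj} gives the
first bound. For the second, add \eqref{rf} and \eqref{ri}, subtract
\eqref{rc}, and use
\[
I(X_1,T;Y|U,V_c)-I(V_p;X_1,T|U,V_c)\le I(X_1,T;Y|V)\le I(X_1,X_2;Y|V).
\]
(ii) Take $V_c=V$, $T=X_2$ and $V_p$ constant. Take $r_c=J$, $R_{2c}=F_2$,
$R_{10}=I(U;Z)$, $R_{1a}=J+I(X_1,X_2;Y|V)$, and the other rates zero. The
bound on $F_s$ gives \eqref{rd} and \eqref{re}. Condition \eqref{rg} holds
because $F_2\le I(V;Z|U,X_1)\le I(X_2;Y|U,X_1)$ by \eqref{eq:deg}. The other
conditions are immediate.
\end{proof}

We first consider finite alphabets and $Y=(Y',Z)$, so that the channel is
physically degraded. The following conditions refer to one channel use.

\begin{itemize}
\item[(C1)] The matrix $p(y|x_1,x_2)$ is square and invertible, and
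$C=\max I(X_1,X_2;Y)$ is attained by an input law $p^*$ of full support. Its
output law is denoted by $q$.
\item[(C2)] The law $p(z|x_1,x_2)$ is strictly positive, and it depends on
$x_2$ for some $x_1$.
\item[(C3)] There is a strictly positive channel $\pi(z|x_1)$ with the
following property. If a signed input measure has an output of the form
$r(z)q(y'|z)$, then $\pi$ maps its $X_1$-marginal to $r$.
\end{itemize}

The largest sum rate is $C$, and it is attained at $(C,0)$.

\begin{theorem}\label{th:dm}
Under (C1) and (C2),
\begin{equation}\label{eq:slope}
\inf\Big\{\frac{C-R_1-R_2}{R_2}:\ (R_1,R_2)\in\cC,\ R_2>0\Big\}=0 .
\end{equation}
If (C3) also holds, then for every $k$ there is $c_k>0$ such that
$C-R_1-R_2\ge c_kR_2$ on $\cR_k$. Hence $\cR_k\ne\cC$ for every $k$.
\end{theorem}

\begin{proof}
Since $p^*$ has full support, $D(p(\cdot|x_1,x_2)\|q)=C$ for every input.
Thus every scheme satisfies
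\begin{equation}\label{eq:loss}
kC-F_s=\E D(P_{Y|V}\|q^{\otimes k})-I(V;Z).
\end{equation}

We prove \eqref{eq:slope} by a local perturbation, in the spirit of
\cite{HZ}. By (C1), each function in $L^2(q)$ is the output density of a
unique signed input measure. Let $\mathcal N$ be the subspace of functions
whose input measure has zero $X_1$-marginal. By (C2), some $n\in\mathcal N$
has $\E[n|Z]\ne0$. Let $f$ be $\E[n|Z]$ normalized to norm one, and let $f'$
be its component orthogonal to $\mathcal N$. Since $\langle f,n\rangle>0$,
we have $\sigma=\|f'\|<1$.

The input measures of $f$ and $f'$ have the same $X_1$-marginal. So the input
measure $\nu$ of $\psi=f^{\otimes k}-f'^{\otimes k}$ has zero
$X_1$-marginal. Let $U$ be constant, let $V=\pm1$ be uniform, and let the
input law given $V$ be $p^{*\otimes k}+tV\nu$ for small $t$. Then $V$ is
independent of $X_1$, and as $t\to0$,
\[
F_2=I(V;Z)=\tfrac{t^2}2\|\E[\psi|Z]\|^2+o(t^2),\qquad
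kC-F_s=I(V;Y)-I(V;Z)=\tfrac{t^2}2\|\psi-\E[\psi|Z]\|^2+o(t^2).
\]
The first norm is at least $1-\sigma^k$. The second is at most $\sigma^k$,
because $f^{\otimes k}$ is a function of $Z$. Lemma~\ref{lem:F}(ii) applies,
since $F_s\le kC=I(X_1,X_2;Y)$. The infimum in \eqref{eq:slope} is therefore
at most $\sigma^{2k}/(1-\sigma^k)^2$ for every $k$.

Now assume (C3), and fix $k$ and a scheme. Here $K$ denotes constants that
depend only on $k$ and the channel. By \eqref{eq:loss} and the chain rule,
\[
kC-F_s\ \ge\ \ell:=\E D\big(P_{Y|V}\,\big\|\,P_{Z|V}\,q^{\otimes k}(y'|z)\big).
\]
Let $Z^*$ be the output of $\pi^{\otimes k}$ with input $X_1$. Consider the
linear map that inverts the channel, takes the $X_1$-marginal and applies
$\pi$. Its $k$-th tensor power sends $P_{Y|V}$ to $P_{Z^*|V}$. By (C3), it
sends $P_{Z|V}\,q^{\otimes k}(y'|z)$ to $P_{Z|V}$. Pinsker's inequality gives
$\E\|P_{Z^*|V}-P_{Z|V}\|^2\le K\ell$. By Jensen's inequality the same holds
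with $U$ in place of $V$.

The entries of all these laws are bounded away from zero. On such a set,
$\sqrt{D(P\|Q)}$ is Lipschitz in $(P,Q)$, because $D\ge\frac12\|P-Q\|^2$ and
the gradient of $D$ is $O(\|P-Q\|)$. Minkowski's inequality gives
\[
\sqrt{I(V;Z|U)}\le\sqrt{I(V;Z^*|U)}+K\sqrt\ell .
\]
Since $\pi$ is strictly positive, $\pi^{\otimes k}$ ignores its input with
some probability $\eta>0$. Thus $I(V;Z^*|U)\le(1-\eta)I(V;X_1|U)$. By the
Cauchy--Schwarz inequality, $I(V;Z|U)\le I(V;X_1|U)+K^2\ell/\eta$. Hence
$F_2\le K^2(kC-F_s)/\eta$, and Lemma~\ref{lem:F}(i) completes the proof.
\end{proof}

\begin{corollary}\label{cor:ex}
Let $X_1\in\{\pm1\}$, $X_2\in\{0,1,2\}$, $\chi(0)=-1$ and
$\chi(1)=\chi(2)=1$. Let
\[
Z=X_1\,\chi(X_2)\,N,\qquad Y=(X_2,Z),
\]
where $N=\pm1$ is independent noise with mean $1/6$. Then $\cR_k\ne\cC$ for
every $k$. The same holds for all sufficiently close channels of the form
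$Y=(Y',Z)$ on these alphabets.
\end{corollary}

\begin{proof}
Conditions (C1) and (C2) hold with $p^*$ and $q$ uniform. If the output is
$r(z)/3$, then $\E X_1=6\,\E[Z\chi(X_2)]=2\,\E Z$. So (C3) holds with $\pi$
the binary symmetric channel of crossover probability $1/4$.

For a nearby channel, the equations $D(p(\cdot|x_1,x_2)\|q)=C$ determine $q$
and $p^*$ continuously. The channel $\pi$ is the inverse of the
mass-preserving $2\times2$ matrix that sends $r$ to the $X_1$-marginal. All
three conditions therefore persist.
\end{proof}

Our second result concerns the Gaussian channel.

\begin{theorem}\label{th:gauss}
Let $|a|>1$ and $ab>1$ in \eqref{eq:G}. For every $k\ge1$ there are powers
$P_1,P_2>0$ for which $\cR_k\ne\cC$.
\end{theorem}

\section{Gaussian Cognitive Interference Channel}\label{sec:gauss}

Changing the signs of $X_2$ and $Z$ if necessary, we assume $a>1$. Write
$\gamma_s$ for the law $\mathcal N(0,sI)$ on $\mathbb R^k$, and put
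$A=bX_1+X_2$.

Call a scheme \emph{finite} if its four variables take finitely many values.
Rounding the inputs toward zero increases neither the powers nor
$I(V;X_1|U)$. As the rounding becomes finer, the powers and the conditional
output entropies converge. The support lemma then makes $U$ and $V$ finite.
Hence the suprema below are approached by finite schemes.

\subsection*{A. Three lemmas}

The first lemma is the coding step. It recovers the entropy that is lost when
$Z$ is not white Gaussian.

\begin{lemma}\label{lem:rot}
For a scheme, let $d=D(P_Z\|\gamma_s)$ with $s=\E|Z|^2/k$. If $F_2\ge0$ and
$F_s+d<I(X_1,X_2;Y|U)$, then $(F_s+d-F_2,\,F_2)/k\in\cC$ at the powers of the
scheme.
\end{lemma}

\begin{proof}
Take $M$ independent copies of the scheme and let $n=Mk$. Apply the same
independent Haar-distributed orthogonal $n\times n$ matrix $O$ to both
inputs, and include $O$ in $U$ and $V$. The noise is isotropic, so every term
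that is conditioned on $U$ or $V$ is multiplied by $M$. The only other term
in \eqref{eq:F} is $h(Z)$.

Given its norm, the rotated signal $A$ is uniform on a sphere. Its squared
norm divided by $n$ tends to $s-1$ in probability. Inputs uniform on a sphere
attain the Gaussian capacity as $n\to\infty$ \cite{Sh}. Hence the new output
entropy, divided by $M$, tends to $\frac k2\log(2\pi es)=h(Z)+d$. Now apply
Lemma~\ref{lem:F}(ii) and let $M\to\infty$.
\end{proof}

The second lemma adapts the proof of Costa's entropy power inequality given
in \cite{PP}. Here $\mmse$ is summed over coordinates.

\begin{lemma}\label{lem:epi}
Let $A_0,A_1$ be bounded random vectors in $\mathbb R^k$ with any joint law,
and let $N\sim\gamma_1$ be independent of them. Then
\[
h(A_1+N)-h(A_0+N)\le\frac k2\log\Big(1+\frac{\mmse(A_1|A_0+N)-\mmse(A_0|A_0+N)}k\Big).
\]
\end{lemma}

\begin{proof}
Let $i(t)$ be the mutual information between $(A_0,A_1)$ and
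$(\sqrt{1-t}A_0+N,\sqrt tA_1+N')$, where $N'$ is an independent copy of $N$.
Let $\Sigma$ be the posterior covariance of $(A_0,A_1)$, and let
$H=\Sigma^{1/2}\operatorname{diag}(-I,I)\Sigma^{1/2}$. The derivative
formulas of \cite{PP} give $i'=\frac12\E\tr H$ and $i''=-\frac12\E\tr H^2$.

The matrix $H$ has at most $k$ positive and at most $k$ negative eigenvalues,
so $(\tr H)^2\le k\tr H^2$. Thus $i''\le-\frac2k(i')^2$, and $e^{2i/k}$ is
concave on $[0,1]$. The lemma is its tangent bound at $t=0$.
\end{proof}

Let $Q$ be a finite mixture of nondegenerate Gaussians on $\mathbb R^k$, with
score $\rho=\nabla\log p_Q$. Its logarithmic Sobolev deficit is
\[
\Delta(Q)=\tfrac12\big(\E|\rho(Q)|^2-k\big)+h(Q)-\tfrac k2\log(2\pi e)\ \ge0 .
\]
It is invariant under translation. We use the stability theorem of
\cite{DEFFL} in the following form: there is $\beta>0$ such that
\begin{equation}\label{eq:deffl}
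\Delta(Q)\ge\beta\Big(1-\max_\theta\Big[\int\sqrt{p_Q(x)\,\gamma_1(x-\theta)}\,dx\Big]^2\Big).
\end{equation}
The third lemma is a local version with the sharp constant. Its proof splits
a perturbation into small and large values, as is done in \cite{DEFFL}.

\begin{lemma}\label{lem:lsi}
For $\eta\in(0,1)$ there are $\Delta_0>0$ and $K$ with the following
property. If $\Delta=\Delta(Q)\le\Delta_0$, then there are
$\theta\in\mathbb R^k$ and $\cB\subseteq\mathbb R^k$ such that $P_Q$ is
within $\eta$ of $\mathcal N(\theta,I)$ in total variation, and
\[
\Pr(Q\in\cB)\le K\Delta,\qquad
\E\big[|Q+\rho(Q)-\theta|^2;\,Q\notin\cB\big]\le(4+\eta)\Delta .
\]
\end{lemma}

\begin{proof}
Translate so that the maximum in \eqref{eq:deffl} is at $\theta=0$, and write
$p_Q=(1+r)^2\gamma_1$ with $r\ge-1$. Norms and integrals are with respect to
$\gamma_1$. By \eqref{eq:deffl}, $\|r\|^2\le2\Delta/\beta$, and the total
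variation distance is at most $\|r\|$. Normalization and the choice of
$\theta$ give $\int r=-\|r\|^2/2$ and $\int xr=0$. Also
\[
\Delta=2\|\nabla r\|^2-\int\Psi(r),\qquad
\Psi(r)=(1+r)^2\log(1+r)^2-(1+r)^2+1 .
\]
Since $\Psi(r)=2r^2+O(r^3)$, we can choose $\alpha\in(0,1)$ with
$\Psi(r)\le(2+\eta/8)r^2$ for $|r|\le\alpha$. Let $r_1$ be $r$ clipped to
$[-\alpha,\alpha]$, and let $r_2=r-r_1$. For a constant $K'$ and all
$r\ge-1$,
\[
\Psi(r)\le(2+\eta/4)r_1^2+r_2^2\log r_2^2+K'r_2^2 .
\]
Indeed, this holds for small $r_2$ because of the slack at $|r|=\alpha$, on
compact ranges by the choice of $K'$, and for large $r$ because
$\Psi(r)-r_2^2\log r_2^2=O(r^2)$.

The logarithmic Sobolev inequality gives
$\int r_2^2\log r_2^2\le2\|\nabla r_2\|^2+\|r_2\|^2\log\|r_2\|^2$. Since
$|\nabla r|^2=|\nabla r_1|^2+|\nabla r_2|^2$, for small $\Delta_0$ we get
\[
\Delta\ge2\|\nabla r_1\|^2-(2+\eta/4)\|r_1\|^2+6\|r_2\|^2 .
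\]
The projection of $r_1$ on affine functions has norm at most
$\|r\|^2/2+\|r_2\|$. The Hermite expansion therefore gives
$\|r_1\|^2\le\frac12\|\nabla r_1\|^2+\frac12\|r\|^4+2\|r_2\|^2$. Hence
$(1-\eta/8)\|\nabla r_1\|^2\le\Delta+6\Delta^2/\beta^2$, and
$4\|\nabla r_1\|^2\le(4+\eta)\Delta$ for small $\Delta_0$.

Take $\cB=\{|r|\ge\alpha\}$. Its probability is at most
$(1+1/\alpha)^2\|r\|^2$. Outside $\cB$ we have
$|x+\rho(x)|^2p_Q=4|\nabla r_1|^2\gamma_1$.
\end{proof}

\subsection*{B. Proof of Theorem~\ref{th:gauss}}

Put $\delta=a^2-1$, $c=ab-1>0$ and $v=ab/c>1$, so that $Y=aA-cX_1+N_1$. For
a large $\omega$, to be fixed in Step 1, put
\[
\Omega=a^2\omega-\delta,\quad m=\frac\delta\Omega,\quad
\lambda=\frac{1+m}{v\omega},\quad \kappa=\frac{mv}{2(1+m)}<\frac v2,\quad
\tZ=\frac Z{\sqrt\omega},\quad S=\frac{ac\sqrt\omega}\delta X_1 .
\]
Let $D_0=D(P_{\tZ}\|\gamma_v)$ and $D_U=\E D(P_{\tZ|U}\|\gamma_v)\ge D_0$.
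Define
\begin{align*}
\Phi&=\frac1m\Big[h(Y|V)-h(Z|V)-\frac k2\log\frac\Omega\omega\Big]-h(\tZ|V)+\frac k2\log(2\pi e),\\
G&=\Phi+\E[S\cdot\tZ]-I(V;S|U)-D_U-D_0/m .
\end{align*}
Expanding $|X_2|^2=|A-bX_1|^2$ and using $\lambda b=ac/\Omega$, we obtain
\begin{equation}\label{eq:lag}
mF_2+F_s-\frac\lambda2\E|X_2|^2=\Gamma+m\big(G-\kappa\E|S|^2\big),
\end{equation}
where $\Gamma$ does not depend on the scheme. Let
\[
f(\epsilon)=\sup\big\{G-\kappa\E|S|^2:\ \E|S|^2\le\epsilon\big\}.
\]
Below, $K$ denotes constants that do not depend on $\epsilon$ or on the
scheme, and $o(\cdot)$ refers to $\epsilon\to0$ with $k$ fixed.

\medskip\noindent\emph{Step 1: bursts of primary power.}
We show that for some $\omega$, some $\Lambda>(v+1)/2$ and all small
$\epsilon$,
\begin{equation}\label{eq:low}
f(\epsilon)\ge(\Lambda-\kappa)\epsilon .
\end{equation}
Consider one letter. Let $\xi$ and $V$ be independent standard normal
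variables, let $U$ be constant, and let
\[
A/\sqrt\omega=w\xi+uV,\qquad S=s\xi+us^2V,\qquad w^2+u^2+1/\omega=v .
\]
Then $\tZ\sim\gamma_v$, $\E[S\tZ]=ws+u^2s^2$ and $I(V;S)\le u^2s^2/2$. Given
$V$, the variance of $Y$ is $1+a^2\omega w^2-2\delta ws+O(1/\omega)$. Hence,
as $\omega\to\infty$ with $w$ and $s$ fixed,
\[
2\Phi\to1-\frac{1+2ws}{w^2}-\log w^2 .
\]
Choose $w^2=1+\zeta$ and $s=\zeta/(2w)$ with $\zeta$ small and nonzero. In
the limit $u^2=v-1-\zeta$, and
\[
\frac{2G}{\E S^2}\ge\frac{\zeta-\log(1+\zeta)+u^2s^2}{s^2(1+u^2s^2)}
=v+1-\frac\zeta3+O(\zeta^2).
\]
Fix a small $\zeta<0$ and then a large $\omega$, so that
$\Lambda=G/\E S^2>(v+1)/2$.

The choice $s=0$, $w^2=1-1/\omega$ has $S=0$, $G=0$ and the same law of
$\tZ$. Time sharing between $k$-fold products of these two schemes gives
\eqref{eq:low}.

\medskip\noindent\emph{Step 2: an upper bound on $G$.}
For a finite scheme, let $\rho$ be the score of $\tZ$ given $V$, evaluated at
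$\tZ$. Put $g=\tZ+\rho$, and let $\Delta$ be the mean deficit of $\tZ$ given
$V$. We have
\begin{equation}\label{eq:tw}
\rho=-\sqrt\omega\,\E[N_2|Z,V].
\end{equation}
Therefore $\mmse(A|Z,V)=k-\E|\rho|^2/\omega$, and the mean inner product of
the estimation errors of $A$ and $X_1$ is $-\E[X_1\cdot\rho]/\sqrt\omega$.

Apply Lemma~\ref{lem:epi} given $V$, with $A_0=A$ and $A_1=aA-cX_1$. Bound
the logarithm by its tangent at $\Omega/\omega$. The result is
\begin{equation}\label{eq:tan}
\frac1m\Big[h(Y|V)-h(Z|V)-\frac k2\log\frac\Omega\omega\Big]
\le\frac{k-\E|\rho|^2}2+\E[S\cdot\rho]+\frac\delta{2a^2}\mmse(S|Z,V).
\end{equation}
Since $\delta<a^2$, it follows that
\begin{equation}\label{eq:up}
G\le\E[S\cdot g]+\tfrac12\mmse(S|Z,V)-\Delta-I(V;S|U)-D_U .
\end{equation}
Now $\E|\rho|^2\le k\omega$ and $\E|\tZ|^2\le K(1+D_U)$. So, for small
$\epsilon$, every finite scheme with $G\ge0$ and $\E|S|^2\le\epsilon$
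satisfies
\begin{equation}\label{eq:crude}
G+\Delta+I(V;S|U)+D_U\le K\sqrt\epsilon .
\end{equation}
In particular $f(\epsilon)$ is finite.

\medskip
Steps 3 and 4 prove the following statement.

\medskip\noindent\textbf{Claim.} \emph{For all small $\epsilon$, no sequence
of finite schemes approaching $f(\epsilon)$ has $d\to0$, where $d$ is as in
Lemma~\ref{lem:rot}.}

\medskip
Suppose that such a sequence exists for arbitrarily small $\epsilon$. For
each such $\epsilon$, pass to a subsequence along which
$\E|\tZ|^2/k\to\bar v$. Then $P_{\tZ}\to\gamma_{\bar v}$ in total variation,
and \eqref{eq:crude} gives $|\bar v-v|\le K\epsilon^{1/4}$. The estimates
below hold for all late terms of a further subsequence. Put
$L=\log(1/\epsilon)$.

\medskip\noindent\emph{Step 3: a Gaussian output rules out bursts.}
Let $T=0$ if $\max_i|S_i|\le L^{-3}$. Otherwise let $T$ be a signed
coordinate vector with $T\cdot S=\max_i|S_i|$. Put $p=\Pr(T\ne0)$ and
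$\mu=\E[T\cdot S]\ge pL^{-3}$. We may assume that $\mu$ and the law of $T$
converge. We show that
\begin{equation}\label{eq:burst}
\mu\le K\,(f(\epsilon)+\epsilon)\,L^{-5}.
\end{equation}

Build a second scheme, marked by primes, with the same $(U,S)$. Let
$\Theta=L^5T$ if $T\ne0$, and draw $\Theta\sim\gamma_{v-1}$ independently if
$T=0$. Let $V'=(U,T,\Theta)$ and $A'/\sqrt\omega=\Theta+\Xi$, with
$\Xi\sim\gamma_{1-1/\omega}$ independent of everything else. Given $V'$, the
vector $X_1$ is independent of $\Xi$, so $\Phi'\ge0$. Moreover,
$I(V';S|U)\le H(T)$ and $D_U'\le D_0'+H(T)$. If $P'$ is the law of $\tZ'$,
then
\[
G'\ge L^5\mu-2H(T)-(1+1/m)\,D(P'\|\gamma_v).
\]

Now use the second scheme with probability $t$ and the first otherwise. This
is the rare signaling used for capacity per unit cost \cite{Ver}. The switch
$B$ is independent of $(U,S)$, and is included in $V$ but not in $U$. The
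mixture has the same $\E|S|^2$, and its value of $G$ is
\[
(1-t)G+tG'+I(B;Z|U)+I(B;Z)/m .
\]
Here $I(B;Z|U)\ge I(B;Z)\ge tD(P'\|(1-t)P_{\tZ}+tP')$. The mixture cannot
exceed $f(\epsilon)$. Pass to the limit along the sequence, divide by $t$,
and let $t\to0$. Lower semicontinuity of divergence gives, for the limiting
values,
\[
f(\epsilon)\ge L^5\mu-2H(T)-\kappa\epsilon
+(1+1/m)\int\log\frac{\gamma_v}{\gamma_{\bar v}}\,dP' .
\]
The part of $P'$ with $T=0$ is $(1-p)\gamma_v$, and it contributes a
nonnegative amount to the integral. The rest contributes at least
$-KpL^{10}\epsilon^{1/4}$. Also $H(T)\le p\log(2ek/p)\le KpL+\epsilon$. Since
$p\le\mu L^3$, the terms containing $p$ sum to at most $L^5\mu/2$ for small
$\epsilon$. This proves \eqref{eq:burst}.

\medskip\noindent\emph{Step 4: without bursts the slope is at most
$(v+1)/2$.}
By \eqref{eq:tw} and Jensen's inequality,
$\E e^{|\rho|^2/(4\omega)}\le K$. The law and the second moment of $\tZ$
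converge to those of $\gamma_{\bar v}$. Hence
\begin{equation}\label{eq:tails}
\Pr(|\tZ|>L)\le\epsilon^4,\qquad\E\big[|g|^2;\,|g|>2L\big]\le\epsilon^4 .
\end{equation}

Fix a small $\eta$, on which $K$ may now depend. Call a value of $V$
\emph{regular} if its deficit is at most $\Delta_0$. For such a value, take
$\theta=\theta(V)$ and $\cB(V)$ from Lemma~\ref{lem:lsi}. If $V$ is not
regular, or if $|\theta|>L$, set $\theta=0$ and $\cB(V)=\mathbb R^k$ instead.
Write $\cB$ for the event $\tZ\in\cB(V)$, and put
$\varphi=(g-\theta)1_{\cB^c}$.

A regular value whose center had norm above $L$ has
$\Pr(|\tZ|>L\,|V)\ge1/4$. Therefore
\[
|\theta|\le L,\qquad\Pr(\cB)\le K\Delta+4\epsilon^4,\qquad
\E|\varphi|^2\le(4+\eta)\Delta .
\]
Let $S^\circ=S1_{\{T=0\}}$ and $\bar S=\E[S^\circ|U]$. Both have norm at most
$\sqrt kL^{-3}$, and $\E|S-S^\circ|\le\sqrt k\,\mu$. Since $\E[\rho|V]=0$,
\begin{align*}
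\E[S\cdot g]={}&\E[\bar S\cdot\tZ]+\E[(S-\bar S)\cdot\varphi]
+\E[(S^\circ-\bar S)\cdot\theta]\\
&+\E[(S^\circ-\bar S)\cdot(g-\theta);\cB]+\E[(S-S^\circ)\cdot(g-\varphi)] .
\end{align*}
We bound the five terms in turn.

\emph{First term.} Since $D_U\ge\E\big|\E[\tZ|U]\big|^2/(2v)$,
\[
\E[\bar S\cdot\tZ]\le\frac{v+1}2\E|\bar S|^2+\frac v{v+1}D_U .
\]

\emph{Second term.} Both $\varphi$ and $\bar S$ are functions of $(Z,V)$.
Replace $S$ by $\E[S|Z,V]$ and use
$x\cdot y\le(1+\eta)|x|^2+|y|^2/(4+4\eta)$. This gives
\[
\E[(S-\bar S)\cdot\varphi]+\tfrac12\mmse(S|Z,V)
\le(1+\eta)\E|S-\bar S|^2+\frac{4+\eta}{4+4\eta}\Delta .
\]

\emph{Third term.} The variable $H=(S^\circ-\bar S)\cdot\theta$ satisfies
$|H|\le KL^{-2}$. Condition on $U=u$, and let $\Delta_u$ and $D_u$ be the
corresponding conditional values of $\Delta$ and $D_U$. Let $\eta_1>0$ be
small in terms of $\eta$, $\Delta_0$ and $v$. If $\Delta_u+D_u>\eta_1$, then
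$\E[H|u]\le o(1)(\Delta_u+D_u)$.

Suppose $\Delta_u+D_u\le\eta_1$, and let $x$ be a unit vector. Then
$\E[(x\cdot\tZ)^2|u]\le v+\eta$, and $V$ is regular with conditional
probability at least $1-\eta$. For regular $V$, couple $\tZ$ to the Gaussian
of Lemma~\ref{lem:lsi} outside an event of probability $\eta$. The
Cauchy--Schwarz inequality gives
\[
\E[(x\cdot\tZ)^2|V]\ge(1-\sqrt{3\eta})\big((x\cdot\theta)^2+1\big),
\]
and this remains true when $\theta$ is reset to zero. Hence
$\E[\theta\theta^{\mathsf T}|u]\preceq(v-1+K_0\sqrt\eta)I$, where $K_0$
depends only on $v$.

Let $\E_0$ denote expectation with $S$ and $V$ drawn independently given $u$.
Then $\E_0H=0$. The Donsker--Varadhan inequality and $|H|=o(1)$ give
\[
\E[H|u]\le I(V;S|U=u)+\log\E_0e^H\le I(V;S|U=u)+\tfrac12(1+o(1))\,\E_0H^2 .
\]
Combining the two cases,
\[
\E H\le I(V;S|U)+\Big(\frac{v-1}2+K_0\sqrt\eta\Big)\E|S^\circ-\bar S|^2
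+o(1)(\Delta+D_U).
\]

\emph{Fourth and fifth terms.} By \eqref{eq:tails}, the fourth term is at
most $KL^{-2}\Delta+o(\epsilon)$. Since $|g-\varphi|\le\max(L,|g|)$, the
fifth is at most $KL\mu+o(\epsilon)$. By \eqref{eq:burst}, this is
$o(f(\epsilon)+\epsilon)$.

Insert these bounds in \eqref{eq:up}. The terms $I(V;S|U)$ cancel, and the
coefficients of $\Delta$ and $D_U$ are negative for small $\epsilon$. Both
$\E|S^\circ-\bar S|^2$ and $\E|S-\bar S|^2$ are at most
$\E|S|^2-\E|\bar S|^2+K\mu$. Therefore
\[
G\le\Big(\frac{v+1}2+\eta+K_0\sqrt\eta\Big)\E|S|^2+o(f(\epsilon)+\epsilon).
\]
Since $\kappa<v/2$, we conclude that
\[
f(\epsilon)\le\Big(\frac{v+1}2-\kappa+\eta+K_0\sqrt\eta\Big)\epsilon
+o(f(\epsilon)+\epsilon).
\]
For small $\eta$ this contradicts \eqref{eq:low}. The Claim follows.

\medskip\noindent\emph{Step 5: rotation.}
Fix a small $\epsilon$. By the Claim, $d$ stays away from zero along a
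maximizing sequence. Thus there is a finite scheme with $G\ge0$,
$\E|S|^2\le\epsilon$ and
\begin{equation}\label{eq:gain}
m\big(G-\kappa\E|S|^2\big)+d>mf(\epsilon).
\end{equation}
Set $P_1=\delta^2\epsilon/(ka^2c^2\omega)$, and set $P_2=\E|X_2|^2/k$ for
this scheme. By Lemma~\ref{lem:F}(i) and \eqref{eq:lag}, every pair in
$\cR_k$ satisfies
\[
k\big(R_1+(1+m)R_2\big)\le\Gamma+mf(\epsilon)+k\lambda P_2/2 .
\]
By \eqref{eq:lag} and \eqref{eq:gain}, the pair in Lemma~\ref{lem:rot}
violates this inequality. It remains to check the hypotheses of that lemma
for small $\epsilon$.

Let $\epsilon\to0$, so that $\Delta$, $I(V;S|U)$ and $D_U$ vanish by
\eqref{eq:crude}. With $j=\E|\rho|^2/k$, Stam's inequality and Jensen's
inequality give $\Delta\ge\frac k2(j-1-\log j)$. So $j\to1$ and
$h(\tZ|V)\to\frac k2\log(2\pi e)$. From $D_U\to0$ we get $\E|\tZ|^2\to kv$
and $h(\tZ|U)\to\frac k2\log(2\pi ev)$. Hence $F_2\to\frac k2\log v>0$ and
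$P_2\to v\omega-1>0$. By \eqref{eq:tan},
\[
F_s+d=\frac k2\log\frac{\E|Z|^2}k+h(Y|V)-h(Z|V)
\le\frac k2\log(a^2v\omega-v\delta)+o(1).
\]

On the other hand, the law of $Z$ given $U$ converges in probability to
$\gamma_{v\omega}$. By characteristic functions, the law of $A$ given $U$
converges weakly, in probability, to $\gamma_{v\omega-1}$. Also $X_1\to0$ in
mean square. Mutual information is weakly lower semicontinuous, so
\[
I(X_1,X_2;Y|U)\ge\frac k2\log(a^2v\omega-\delta)-o(1).
\]
Since $v>1$, we have $F_s+d<I(X_1,X_2;Y|U)$ for small $\epsilon$. This proves
Theorem~\ref{th:gauss}.\hfill$\square$

\begin{remark}
The proof locates the failure. The primary power can be taken arbitrarily
small, with $P_2$ near a value that depends only on the gains. The pair
outside $\cR_k$ then has $R_2$ near $\frac12\log\frac{ab}{ab-1}$. The size of
the gap is not estimated.
\end{remark}

\section{Implication to Channels with Confidential Messages}\label{sec:impl}

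The channels of Theorems~\ref{th:dm} and \ref{th:gauss} satisfy
\eqref{eq:deg}. If receiver 2 must also decode $W_1$, then by
\cite[Corollary 3 and Theorem 2]{LSPSV} their capacity region is the union
over $p(x_1,x_2)$ of the single-letter regions
\[
R_2\le I(X_2;Z|X_1),\qquad
R_1+R_2\le\min\{I(X_1,X_2;Y),\,I(X_1,X_2;Z)\}.
\]
This region needs no auxiliary variable, and in the Gaussian case it is
attained by Gaussian inputs. The failures shown above are thus caused by
removing that decoding requirement.

\begin{remark}
The secrecy model without the requirement was studied in \cite{FE}. Under
\eqref{eq:deg} and with a deterministic primary encoder, receiver 1 can
recover $X_1^n$, simulate $Z^n$ and decode $W_2$. The equivocation rate is
then zero, and the capacity-equivocation region is $\cC\times\{0\}$. Both
theorems therefore apply to that region as well.
\end{remark}

\begin{remark}
The quantity $F_2$ is the secrecy rate of Csisz\'ar and K\"orner \cite{CK}
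with the primary \emph{transmitter} as the eavesdropper. It expresses the
fact that $X_1^n$ is independent of $W_2$. When receiver 2 decodes $W_1$, the
input $X_1$ can be placed in $U$, and this eavesdropper disappears.
Otherwise it is a third observer besides $Y$ and $Z$. Both proofs exploit
this third observer.
\end{remark}

\section{Conclusions}

We have shown that the RTD bound, at any fixed block length and with
arbitrary distributions, does not characterize the capacity region of
(a) physically degraded cognitive interference channels, or (b) scalar
Gaussian cognitive interference channels. In case (a), one small channel
defeats all block lengths, and the slope of its capacity region at the corner
$R_2=0$ is exactly $-1$. In case (b), the failure occurs for all gains with
$|a|>1$ and $ab>1$, at powers that may depend on the block length. Whether
one pair of powers defeats all block lengths remains open, as does the
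capacity region itself for these gains.

\end{document}
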